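\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\eps{\varepsilon}
\newcommand\ee{\mathrm e}
\newcommand\F{\mathcal F}
\newcommand\algo{\mathcal A}
\newcommand\rel{\mathcal R}
\newcommand\one{\mathbf 1}
\DeclareMathOperator\E{\mathbb E}
\DeclareMathOperator\Geo{Geo}
\DeclareMathOperator\opt{opt}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\cost{cost}
\DeclareMathOperator\odds{odds}
\DeclareMathOperator\Var{Var}

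\title{Private Minimum Spanning Trees and\\ Universal Optimality in the Bayesian Sense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two different guarantees are called universal optimality in differential privacy. The first, which Hladík and Tětek studied for minimum spanning trees, asks for the best worst-case error on every graph. The second, due to Ghosh, Roughgarden and Sundararajan, asks for one release that serves every Bayesian consumer as well as a mechanism designed for that consumer would. It is attainable for one count, and unattainable in general for two or more.

We show that spanning trees admit the second guarantee on every graph, at twice the privacy budget, for consumers whose priors on the edge weights are independent. Add geometric noise with budget $2\eps$ to the weights, and let each consumer take the MST of her posterior means. For every graph and every product prior, the expected weight of this tree is at most that of the best $\eps$-differentially private mechanism for that graph and that prior. The constant $2$ cannot be improved by any mechanism. We then replace spanning trees by an arbitrary family of sets, and prove that the factor by which the budget of the noise must grow is, up to an absolute constant, the Euclidean length of the longest edge of the solution polytope. Among families of sets of equal size, the factor $2$ characterizes matroids.
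\end{abstract}

\section{Introduction}

Suppose that a graph is public, that its edge weights count people, and that we wish to publish a light spanning tree under differential privacy. Sealfon \cite{Sea16} proposed to add independent noise to every weight and to compute the minimum spanning tree (MST) afterwards. Hladík and Tětek \cite{HT24} proved that, for the $\ell_1$ neighbor relation, this is universally optimal up to an $O(\log n)$ factor: on each fixed graph, no mechanism has a much smaller worst-case error.

They also warn that the same name is used for a Bayesian notion, which they set aside as unrelated. In that notion \cite{GRS12}, each \emph{consumer} of the data has a prior and a loss function. A release is universally optimal if every consumer can post-process it into an answer as good as that of the private mechanism she would have chosen herself. We ask whether input perturbation for MST has this property too.
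\begin{quote}
\emph{Can one noisy copy of the weights compete, on every graph and under every prior, with the best mechanism built for that graph and that prior?}
\end{quote}
Worst-case bounds do not answer this. A consumer who knows the typical traffic on each road may be in doubt about only a few edges, and the error she can hope for may be far below the worst-case error of her graph. There are also reasons to expect a negative answer. No mechanism is universally optimal in the Bayesian sense for even two counts \cite{BN14}. Moreover, independent noise is a local mechanism, while its competitor sees all the weights at once.

We show that the answer is positive for independent priors, provided that the budget is doubled. Let $\mathrm{Best}(\eps)$ be the optimal expected weight of a tree released by an $\eps$-differentially private mechanism that knows the graph and the prior. Let $\mathrm{Noisy}(\eps)$ be the expected weight obtained by adding geometric noise with budget $\eps$ and taking the MST of the posterior means. Then for every graph, every product prior and every $\eps>0$,
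\[
 \mathrm{Noisy}(2\eps)\ \le\ \mathrm{Best}(\eps)\ \le\ \mathrm{Noisy}(\eps).
\]
The second inequality is trivial and the first is Theorem~\ref{thm:matroid}. There is no additive or multiplicative loss, so the same inequalities hold for the expected errors. The result extends to all matroids, which covers selection and top-$r$ selection, and to edge costs that are arbitrary nondecreasing functions of the weights. It also has a version for real weights and Laplace noise. No release, of whatever form, can replace $2$ by a smaller constant (Theorem~\ref{thm:lower}).

We then determine which property of spanning trees is responsible. Let $\F$ be any family of feasible sets, and let $k$ be the largest number of elements in which two \emph{adjacent} vertices of its polytope differ. We prove that budget $20\sqrt k\,\eps$ always suffices, and that as $\eps\to0$ the noise needs budget at least $(1-o(1))\sqrt k\,\eps$ (Theorem~\ref{thm:general}). The bounds of \cite{HT24} are governed by the largest distance between any two spanning trees. Here only the distance between adjacent ones matters, and that is always $2$.

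\subsection{Technical Overview}

We describe the argument for spanning trees first. Fix a competing mechanism, and let $x_e(w)$ be the probability that it uses the edge $e$ on input $w$. The vector $x(w)$ lies in the spanning tree polytope, and the competitor's cost depends on nothing else.

\paragraph{Moving the competitor behind the noise.}
Let $y=w+\xi$ be the noisy weights. Convolution with geometric noise is invertible, so $x_e(w)$ has an unbiased estimator $Z_e$ that depends on $y_e$ and on the true weights of the other edges. By independence, the competitor's expected cost is $\E\sum_e H_eZ_e$, where $H_e$ is the posterior mean cost of $e$. If $Z$ were in the polytope, this would be at least the expected weight of the MST under $H$, and we would be done. However, $Z$ is in the polytope only on average.

\paragraph{Reduction to a rounding problem.}
Condition on $w$, so that the only randomness left is the independent noise. We want to round $x(w)$ to a random tree in which the presence of each edge responds to that edge's own noise at least as strongly as $Z_e$ does. Privacy limits the response of $Z_e$, and the larger the budget of the noise, the weaker that response is. What remains is a question without privacy: how strongly can all edges of a random tree with prescribed marginals follow independent signals?

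\paragraph{How to round?}
For matroids we prove a lower bound on the expected rank of a random set as a sum of one term per element (Lemma~\ref{lem:rank}). The proof takes a worst choice of the sampling probabilities and combines its first-order conditions with two exchange inequalities. General polytopes have no rank function, and there we use a variational argument. When the optimal solution changes, it moves along an edge of the polytope, so at most $k$ elements are involved. Hence, on average, a $1/\sqrt k$ fraction of the gradient of an element's indicator points along its own signal. Dimension-free isoperimetry for the product Laplace measure \cite{BH97} shows that these gradients are large.

\paragraph{Lower bound.}
A consumer may care only about the choice between two adjacent solutions that differ in $k$ elements. A mechanism built for her adds noise once, to a signed sum of $k$ weights, whereas input perturbation adds noise $k$ times. To rule out all other releases, we average over many such consumers.

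\subsection{Related Work}

\begin{table}[t]
\centering
\begin{tabular}{l|cc|c}
\toprule
 & \multicolumn{2}{c|}{\textbf{geometric noise}} & \textbf{any release}\\
\textbf{problem} & sufficient & necessary & necessary\\
\midrule
MST, graph with a cycle of length $\ell$ & $2$ & $2$ & $2-2/\ell$\\
bases of a matroid & $2$ & $2$ & \\
any family, longest polytope edge $\sqrt k$ & $20\sqrt k$ & $\sqrt k$ & \\
perfect matchings of $K_{n,n}$ & $20\sqrt{2n}$ & $\sqrt{2n}$ & $\sqrt{n/2}$\\
\bottomrule
\end{tabular}
\caption{Our bounds on the factor $C$ such that, for all $\eps>0$, one release with budget $C\eps$ matches every $\eps$-differentially private mechanism for every consumer with a product prior.}
\label{tab:results}
\end{table}

\paragraph{Private minimum spanning trees.}
The model with a public graph and private weights is due to Sealfon \cite{Sea16}. For the $\ell_1$ relation, Hladík and Tětek \cite{HT24} place the optimal worst-case error of each graph between $\Omega(D/\eps)$ and $O(D\log n/\eps)$, where $D$ is the diameter of its set of spanning trees. Pagh, Retschmeier, Wu and Zhang \cite{PRWZ25} use input perturbation to obtain worst-case optimal bounds for the $\ell_\infty$ relation under approximate privacy. Imola, Pagh and Retschmeier \cite{IPR26} show that for the $\ell_1$ relation, input perturbation attains the optimal error $\Theta(n\log(m/n)/\eps)$ on worst-case graphs with $m>2n$ edges, both for MST and for perfect matchings. All of these guarantees concern worst-case weights. Ours compares mechanisms one prior at a time, and in this comparison trees and matchings behave very differently (Table~\ref{tab:results}).

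\paragraph{Universal optimality for Bayesian consumers.}
Ghosh, Roughgarden and Sundararajan \cite{GRS12} proved that the geometric mechanism is universally optimal for a single count and monotone losses. Fernandes, McIver and Morgan \cite{FMM21} proved an analogue for the Laplace mechanism. Gupte and Sundararajan \cite{GS10} treated minimax consumers and characterized the post-processings of the geometric mechanism. The inverse of the noise that we use in Lemma~\ref{lem:deconv} is the one behind their characterization. Brenner and Nissim \cite{BN14} ruled out universal optimality for sums, histograms and two or more counts, and suggested looking for approximate versions. Ours relaxes the budget instead of the loss, in the spirit of the theorem of Bulow and Klemperer \cite{BK96} for auctions.

In several dimensions, Koufogiannis, Han and Pappas \cite{KHP15} show that Laplace noise minimizes the mean squared error among additive noises. Kairouz, Oh and Viswanath \cite{KOV15} show that randomized response is optimal among multi-party protocols in which each party holds one bit. Our competitors are arbitrary central mechanisms.

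\paragraph{Interim allocation rules and correlation gaps.}
Our rounding problem is a question about the feasibility of interim allocation rules. Border \cite{Bor91} characterized feasibility for a single item. Alaei, Fu, Haghpanah, Hartline and Malekian \cite{AFH12} did so for matroids, in terms of the expected ranks of random sets, and Lemma~\ref{lem:rank} verifies inequalities of their type for an explicit family of rules. Gopalan, Nisan and Roughgarden \cite{GNR15} give complexity barriers to such characterizations in more general settings. The classical lower bound on the expected rank is the correlation gap $1-1/\ee$ \cite{CCPV11,Yan11}. It loses a constant fraction of the objective, which we cannot afford.

\subsection{Future Work}
Our lower bounds are tight as $\eps\to0$, and we do not determine the best budget for each fixed $\eps$. Some assumption on the prior is necessary (Section~\ref{sec:lower}), but weak dependence may be enough. It would also be interesting to know for which families a release other than independent noise beats the factor $\sqrt k$.

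\section{Preliminaries}

Let $E$ be a set of $m$ elements, and let $\F$ be a public family of at least two subsets of $E$, called \emph{solutions}. The main example is the family of spanning trees of a connected graph with edge set $E$. For $z\in\R^E$ we write $z(T)=\sum_{e\in T}z_e$ and $\opt(z)=\min_{T\in\F}z(T)$. The vector $z$ without its coordinate $e$ is $z_{-e}$. We write $\E[X;A]$ for $\E[X\one_A]$.

\subsection{Differential Privacy}
The private input is a vector of counts $w\in\Z^E$; real weights are treated in Corollary~\ref{cor:real}. A mechanism $\algo$ is \emph{$\eps$-differentially private} if $\Pr[\algo(w)\in A]\le \ee^\eps\Pr[\algo(w')\in A]$ for all events $A$ whenever $\|w-w'\|_1\le1$. A mechanism defined only on nonnegative or bounded counts extends to $\Z^E$ by clamping its input, so our results cover such mechanisms as well.

\subsection{Spanning Trees and Polytopes}
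Let $P\subseteq[0,1]^E$ be the convex hull of the indicator vectors $\one_T$ for $T\in\F$. Two solutions are \emph{adjacent} if they are the endpoints of an edge of $P$. Define
\[
 k(\F)=\max\{\,|T\mathbin\triangle T'| : T,T'\in\F\text{ are adjacent}\,\},
\]
so that $\sqrt{k(\F)}$ is the Euclidean length of the longest edge of $P$.

\begin{fact}[\cite{GGMS87}]\label{fact:ggms}
A family of at least two sets of equal size is the family of bases of a matroid if and only if $k(\F)=2$.
\end{fact}

For a matroid, $\rk$ denotes rank and $\cl$ denotes closure. In a graph, $\rk(S)$ is the size of a spanning forest of $S$, and $e\in\cl(S)$ means that $S$ connects the endpoints of $e$.

\subsection{Universal Optimality}

\begin{definition}
A \emph{consumer} consists of a product distribution for $w\in\Z^E$ and nondecreasing functions $c_e:\Z\to\R$ with $\E|c_e(w_e)|<\infty$. For her, a mechanism $\algo$ with outputs in $\F$ has
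\[
 \cost(\algo)=\E\sum_{e\in\algo(w)}c_e(w_e).
\]
A mechanism $\rel$ with arbitrary outputs is \emph{$\eps$-dominant} for $\F$ if every consumer has a post-processing $g$ such that $\cost(g\circ\rel)\le\cost(\algo)$ for all $\eps$-differentially private $\algo$.
\end{definition}

The mechanism $\algo$ may depend on the consumer, and $\rel$ may not. Universal optimality in the sense of \cite{GRS12}, for this class of consumers, would mean that $\rel$ is both $\eps$-dominant and $\eps$-differentially private. For $c_e(i)=i$, the cost differs from the expected error only by the constant $\E\opt(w)$.

\subsection{Geometric Mechanism}
The mechanism $\Geo(\eps')$ releases $y=w+\xi$, where the $\xi_e$ are independent and
\[
 \Pr[\xi_e=j]=\frac{1-q}{1+q}\,q^{|j|},\qquad q=\ee^{-\eps'}.
\]
It is $\eps'$-differentially private. For $j\ge0$ we write $a_j=\Pr[\xi_e\ge j]=q^j/(1+q)$.

Given a consumer, let $H_e=\E[c_e(w_e)\mid y_e]$. This is a nondecreasing function of $y_e$, because the likelihood ratio $q^{|j+1-i|}/q^{|j-i|}$ is nondecreasing in $i$. By independence, $H_e$ also equals $\E[c_e(w_e)\mid y]$ and $\E[c_e(w_e)\mid y_e,w_{-e}]$.

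\section{One Release for Every Graph and Every Product Prior}
\label{sec:mechanism}

This section proves our result for spanning trees, up to one combinatorial lemma that we defer to Section~\ref{sec:realize}.

\begin{theorem}\label{thm:matroid}
Let $\F$ be the family of spanning trees of a graph, or of bases of a matroid. For every $\eps>0$, the mechanism $\Geo(2\eps)$ is $\eps$-dominant for $\F$, with the post-processing of Algorithm~\ref{alg:bayes}.
\end{theorem}

\begin{algorithm}[MST of the posterior means]\label{alg:bayes}
Given the noisy weights $y$, compute $H_e=\E[c_e(w_e)\mid y_e]$ for every $e$, and return a solution $T\in\F$ that minimizes $H(T)$.
\end{algorithm}

For spanning trees, this amounts to $m$ one-dimensional posterior means and one MST computation. The algorithm has cost $\E\opt(H)$, the least of any post-processing of $y$. The release itself does not depend on $\F$, so different consumers may even use different graphs on the same edge set.

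The analysis uses a description of how an element with marginal probability $x$ should respond to the quantile $u$ of its own cost.

\begin{definition}
A \emph{profile} is a family of measurable functions $p_x:(0,1)\to[0,1]$, for $x\in[0,1]$, such that $\int_0^1p_x=x$ and $p_{1-x}(1-u)=1-p_x(u)$. We write $\Psi(x,a)=\int_0^ap_x$. For an integrable random variable $X$ with quantile function $Q_X$, let $I(x,X)=\int_0^1Q_X(u)\,p_x(u)\,du$.
\end{definition}

The symmetry of the profile, and the identity $z=\int_\R(\one[t\ge0]-\one[z\le t])\,dt$, give respectively
\begin{align}
 \Psi(1-x,1-a)&=1-x-a+\Psi(x,a),\label{eq:sym}\\
 I(x,X)&=\int_\R\Big(x\,\one[t\ge0]-\Psi\big(x,\Pr[X\le t]\big)\Big)\,dt.\label{eq:layer}
\end{align}

Call $\phi:\Z\to[0,1]$ an \emph{$\eps$-test} if $\phi(i)\le\ee^\eps\phi(j)$ and $1-\phi(i)\le\ee^\eps(1-\phi(j))$ whenever $|i-j|=1$. Shifts and reflections of an $\eps$-test $\phi$ are $\eps$-tests, and so is $1-\phi$. We need a profile that is gentle enough to be followed by all elements at once, and steep enough to outdo every test.

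\begin{definition}
A profile is \emph{realizable} for $\F$ if, for all $x\in P$ and all independent integrable random variables $(X_e)_{e\in E}$,
\[
 \E\opt(X)\le\sum_{e}I(x_e,X_e).
\]
It is \emph{$(\eps,\eps')$-steep} if, with $q=\ee^{-\eps'}$, every $\eps$-test $\phi$ and every $j\ge1$ satisfy
\[
 M_j:=\frac{\phi(j)-q\,\phi(j-1)}{1-q}\ \le\ \frac{\Psi(\phi(0),a_j)}{a_j}.
\]
\end{definition}

The next lemma shows where $M_j$ comes from.

\begin{lemma}\label{lem:deconv}
Let $\xi$ be one coordinate of the noise of $\Geo(\eps')$, let $\phi$ be an $\eps$-test, and put
\[
 \tilde\phi(i)=\frac{(1+q^2)\phi(i)-q\,\phi(i-1)-q\,\phi(i+1)}{(1-q)^2}.
\]
Then $\E\tilde\phi(\xi)=\phi(0)$. For an $(\eps,\eps')$-steep profile and any downward closed $A\subseteq\Z$,
\[
 \E[\tilde\phi(\xi);\,\xi\in A]\le\Psi\big(\phi(0),\Pr[\xi\in A]\big).
\]
\end{lemma}
\begin{proof}
Define $M_0$ by the same formula as $M_j$. For $i\ge0$ we have $(1-q)\tilde\phi(i)=M_i-qM_{i+1}$ and $\Pr[\xi=i]=(1-q)a_i$. Thus $\Pr[\xi=i]\,\tilde\phi(i)=a_iM_i-a_{i+1}M_{i+1}$, and telescoping gives
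\begin{equation}\label{eq:tail}
 \E[\tilde\phi(\xi);\,\xi\ge j]=a_jM_j\qquad(j\ge0).
\end{equation}
Adding \eqref{eq:tail} for $j=0$ to its mirror image for $j=1$, we get
\[
 \E\tilde\phi(\xi)=\frac{\phi(0)-q\phi(-1)+q\big(\phi(-1)-q\phi(0)\big)}{1-q^2}=\phi(0).
\]
This also proves the inequality for $A=\Z$, and the case $A=\emptyset$ is trivial. If $A=\{i\le-j\}$ with $j\ge1$, apply \eqref{eq:tail} and steepness to the test $i\mapsto\phi(-i)$. Otherwise $A=\{i<j\}$ with $j\ge1$. Let $x=\phi(0)$ and $a=\Pr[\xi\in A]$, and apply \eqref{eq:tail} and steepness to $1-\phi$:
\[
 1-a-x+\E[\tilde\phi(\xi);\,\xi\in A]=\E[1-\tilde\phi(\xi);\,\xi\ge j]\le\Psi(1-x,1-a).
\]
The claim now follows from \eqref{eq:sym}.
\end{proof}

\begin{lemma}[Reduction to rounding]\label{lem:reduction}
Let $\F$ be any family. If some profile is both realizable for $\F$ and $(\eps,\eps')$-steep, then $\Geo(\eps')$ is $\eps$-dominant for $\F$, with the post-processing of Algorithm~\ref{alg:bayes}.
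\end{lemma}
\begin{proof}
Fix a consumer and an $\eps$-differentially private $\algo$. Let $x_e(w)=\Pr[e\in\algo(w)]$, so that $x(w)\in P$. For each $e$ and $w_{-e}$, the function $\phi_e=x_e(\,\cdot\,,w_{-e})$ is an $\eps$-test. Put $Z_e=\tilde\phi_e(y_e)$. This is a bounded function of $(y_e,w_{-e})$, and $\E[Z_e\mid w]=x_e(w)$ by Lemma~\ref{lem:deconv} applied to $\phi_e(w_e+\cdot\,)$. Conditioning first on $w$ and then on $(y_e,w_{-e})$ gives
\[
 \cost(\algo)=\sum_e\E[c_e(w_e)\,x_e(w)]=\sum_e\E[c_e(w_e)\,Z_e]=\sum_e\E[H_eZ_e].
\]

Now condition on a value of $w$ that has positive probability. Under this conditioning the $H_e$ are independent and integrable, and each event $\{H_e\le t\}$ says that $\xi_e$ lies in a downward closed set. By Lemma~\ref{lem:deconv} and \eqref{eq:layer},
\[
 \E[H_eZ_e\mid w]=\int_\R\Big(x_e(w)\,\one[t\ge0]-\E[Z_e;\,H_e\le t\mid w]\Big)\,dt\ \ge\ I(x_e(w),H_e),
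\]
where $I$ is evaluated at the conditional law of $H_e$. By realizability, the sum over $e$ is at least $\E[\opt(H)\mid w]$. Averaging over $w$ yields $\cost(\algo)\ge\E\opt(H)$.
\end{proof}

The proof uses little of the privacy of $\algo$. It is enough that the single bit ``$e\in\algo(w)$'' is private with respect to the single weight $w_e$.

For matroids we use the \emph{piecewise linear profile}. For $0<x<1$, the function $p_x$ interpolates linearly between the points $(0,1)$, $(x,x)$ and $(1,0)$, and we set $p_0=0$ and $p_1=1$. For $0<x<1$ this gives
\begin{equation}\label{eq:psi}
 \Psi(x,a)=\begin{cases}
 a-\dfrac{(1-x)\,a^2}{2x}&\text{if }a\le x,\\[2ex]
 x-\dfrac{x\,(1-a)^2}{2(1-x)}&\text{if }a\ge x,
 \end{cases}
\end{equation}
while $\Psi(0,a)=0$ and $\Psi(1,a)=a$.

\begin{lemma}\label{lem:linear-steep}
The piecewise linear profile is $(\eps,2\eps)$-steep for every $\eps>0$.
\end{lemma}
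\begin{proof}
Let $\rho=\ee^\eps$, so that $q=\rho^{-2}$. Write $x=\phi(0)$, $u=\phi(j-1)$, $t=\rho^{-(j-1)}$ and $a=a_j=t^2/(1+\rho^2)$. If $x\in\{0,1\}$, then $\phi$ is constant and the required inequality is an equality, so assume $0<x<1$. The test property between $0$ and $j-1$ gives $x\ge tu$ and $1-u\ge t(1-x)$. Between $j-1$ and $j$ it gives
\begin{equation}\label{eq:M}
 M_j\le u\,\frac{\rho-q}{1-q}\qquad\text{and}\qquad 1-M_j\ge(1-u)\,\frac{\rho^{-1}-q}{1-q}.
\end{equation}
For $q=\rho^{-2}$, the two fractions equal $(\rho^2+\rho+1)/(1+\rho)$ and $1/(1+\rho)$. Let $u_0=1/(1+\rho)$, and note that $tu_0\ge a$ and $2(1+\rho^2)\ge(1+\rho)^2$.

If $u\ge u_0$, then $x\ge a$, and
\[
 1-\frac{\Psi(x,a)}a=\frac{(1-x)a}{2x}\le\frac{1-u}{2u(1+\rho^2)}\le\frac{1-u}{1+\rho}\le1-M_j.
\]

Now let $u<u_0$. The derivative of $\Psi(x,a)$ in $x$ is $1-\frac{(1-a)^2}{2(1-x)^2}$ for $x\le a$ and $\frac{a^2}{2x^2}$ for $x\ge a$. It is positive and decreasing, so $\Psi(x,a)\ge\Psi(tu,a)\ge(u/u_0)\Psi(tu_0,a)$. Since $u_0\le1/2$ and $t\le1$, we have $t(1-tu_0)\le1-u_0$, and hence
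\[
 1-\frac{\Psi(tu_0,a)}a=\frac{t(1-tu_0)}{2u_0(1+\rho^2)}\le\frac{\rho}{2(1+\rho^2)}\le\frac\rho{(1+\rho)^2}.
\]
Therefore $\Psi(x,a)/a\ge u(1+\rho)\big(1-\frac{\rho}{(1+\rho)^2}\big)=u\,\frac{\rho^2+\rho+1}{1+\rho}\ge M_j$.
\end{proof}

The following is proved in Section~\ref{sec:rank}.

\begin{lemma}\label{lem:linear-real}
The piecewise linear profile is realizable for the bases of every matroid.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Lemmas~\ref{lem:linear-steep} and~\ref{lem:linear-real} supply the hypotheses of Lemma~\ref{lem:reduction} with $\eps'=2\eps$.
\end{proof}

We finish with real weights. Call a mechanism on $\R^E$ \emph{$\eps$-Lipschitz private} if $\Pr[\algo(w)=T]\le\ee^{\eps\|w-w'\|_1}\Pr[\algo(w')=T]$ for all $w$, $w'$ and $T$. This is the scale-free form of privacy for the $\ell_1$ relation. Both mechanisms analyzed in \cite{HT24} for that relation satisfy it.

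\begin{corollary}\label{cor:real}
Let $\F$ be as in Theorem~\ref{thm:matroid}, let $w$ have any product distribution on $\R^E$, and let the $c_e:\R\to\R$ be nondecreasing with $\E|c_e(w_e)|<\infty$. Let $y$ be $w$ plus independent Laplace noise of scale $1/(2\eps)$. Then Algorithm~\ref{alg:bayes} costs at most as much as any $\eps$-Lipschitz private mechanism $\algo$.
\end{corollary}
\begin{proof}
For $\delta>0$ let $v=\lfloor w/\delta\rfloor$. Let $c^\delta_e(i)=\E[c_e(w_e)\mid v_e=i]$, or $c_e(\delta i)$ if this event is null. These functions are nondecreasing, and a rule that depends on $w$ only through $v$ has the same cost under $c^\delta$ as under $c$. The mechanism $v\mapsto\algo(\delta v)$ is $\delta\eps$-differentially private. By Theorem~\ref{thm:matroid}, its cost is matched by a post-processing of $v+\xi$, where $\xi$ is the noise of $\Geo(2\delta\eps)$.

Given $w$, the point probabilities of $\algo(\delta v)$ and of $\algo(w)$ agree up to a factor $\ee^{O(\delta)}$. So do those of $v+\xi$ and of $\lfloor y/\delta\rfloor$, and the constants depend only on $m$ and $\eps$. Hence some post-processing of $y$ costs at most $\cost(\algo)+O(\delta)\sum_e\E|c_e(w_e)|$. Algorithm~\ref{alg:bayes} is the best post-processing, so we may let $\delta\to0$.
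\end{proof}

\section{Lower Bounds on the Budget}
\label{sec:lower}

We now show that the increase of the budget is necessary. Let $U_\ell$ denote a sum of $\ell$ independent uniform signs. In the theorem below, $o(1)$ refers to $\eps\to0$ with the family fixed.

\begin{theorem}\label{thm:lower}
Let $\rel$ be $\eps'$-differentially private and $\eps$-dominant for $\F$.
\begin{enumerate}
\item[(a)] If $\F$ consists of the spanning trees of a graph with a cycle of length $\ell$, then $\eps'\ge2(1-1/\ell)(1-\ee^{-\eps})$.
\item[(b)] If $\F$ consists of the perfect matchings of $K_{n,n}$, where $n\ge2$, then $\eps'\ge(1-o(1))\sqrt{n/2}\,\eps$.
\item[(c)] If $\F$ is arbitrary, $k=k(\F)$ and $\rel=\Geo(\eps')$, then $\eps'\ge(1-o(1))\,\eps k/\E|U_k|$.
\end{enumerate}
\end{theorem}

Since $\E|U_2|=1$, part (c) shows that geometric noise needs the factor $2$ on every graph that has a cycle. Part (a) shows that no other release achieves a smaller constant on all graphs. All three parts come from consumers who have to decide between two solutions.

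\begin{lemma}\label{lem:pair}
Let $\rel$ be $\eps$-dominant, let $w$ be uniform on $\{0,1\}^E$, and let $\theta_e=\E[2w_e-1\mid\rel(w)]$. If $T,T'$ are adjacent and $|T\mathbin\triangle T'|=\ell$, then
\[
 \E|\theta(T)-\theta(T')|\ \ge\ \Gamma_\ell(\eps):=\E\Big[|U_\ell|\big(1-\ee^{-\eps|U_\ell|/2}\big)\Big].
\]
\end{lemma}
\begin{proof}
By adjacency, there is $z\in\R^E$ with $z(T)=z(T')$ and $z(T'')\ge z(T)+m$ for all other solutions $T''$. Take the costs $c_e(i)=z_e+i-\frac12$. On $\{0,1\}^E$ every such $T''$ costs more than $T$, so we only need to consider rules that output $T$ or $T'$.

Let $X=\langle\one_T-\one_{T'},\,2w-\one\rangle$, which is distributed as $U_\ell$. The cost of $T$ exceeds that of $T'$ by $X/2$. A rule that outputs $T$ with probability $\alpha(w)$ therefore has cost $z(T)-\frac14\E[(1-2\alpha(w))X]$. In particular, the best post-processing of $\rel$ has cost $z(T)-\frac14\E|\theta(T)-\theta(T')|$.

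Compare it with the mechanism that adds Laplace noise of scale $1/\eps$ to $X/2$ and outputs $T$ if the result is negative. This mechanism is $\eps$-differentially private, because $X/2$ has sensitivity $1$. It has $1-2\alpha(w)=\operatorname{sign}(X)(1-\ee^{-\eps|X|/2})$, so its cost is $z(T)-\frac14\Gamma_\ell(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\Gamma_2(\eps)=1-\ee^{-\eps}$ and $\Gamma_\ell(\eps)=(1-o(1))\,\eps\ell/2$. By privacy, the posterior odds of $w_e=1$ lie in $[\ee^{-\eps'},\ee^{\eps'}]$. Thus $|\theta_e|\le\tau:=\tanh(\eps'/2)\le\eps'/2$.

(a) Extend the cycle to a connected spanning subgraph with no other cycle. Deleting any one edge of the cycle leaves a spanning tree. Any two of these trees are adjacent, since fixing all coordinates on which they agree defines a face with just these two vertices. By Lemma~\ref{lem:pair}, $\E|\theta_e-\theta_f|\ge1-\ee^{-\eps}$ for all distinct edges $e,f$ of the cycle. On the other hand, each point of $[-\tau,\tau]$ separates at most $\ell^2/4$ of the pairs $\{\theta_e,\theta_f\}$, so their distances sum to at most $\tau\ell^2/2$. Hence $\tau\ge(1-1/\ell)(1-\ee^{-\eps})$.

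(b) Let $\pi$ be a uniformly random permutation of $\Z_n$. Let $T$ match $i$ to $\pi(i)$, and let $T'$ match $i$ to $\pi(i+1)$. Their union is a Hamiltonian cycle, which contains no other perfect matching, so they are adjacent and differ in $2n$ edges. Each of them is uniformly distributed. For fixed $\theta$, Hoeffding's formula \cite{Hoe51} states that $\Var_\pi\theta(T)=\frac1{n-1}\sum_e\bar\theta_e^{\,2}$, where $\bar\theta$ is the orthogonal projection of $\theta$ onto the matrices with zero row and column sums. The variance is thus at most $n^2\tau^2/(n-1)\le2n\tau^2$. Averaging Lemma~\ref{lem:pair} over $\pi$ gives $\Gamma_{2n}(\eps)\le2\tau\sqrt{2n}\le\eps'\sqrt{2n}$.

(c) For geometric noise, the likelihood ratio between $w_e=1$ and $w_e=0$ is always $\ee^{\pm\eps'}$. So the $\theta_e$ are independent and uniform on $\{-\tau,\tau\}$. Lemma~\ref{lem:pair} for a longest edge of $P$ gives $\tau\E|U_k|\ge\Gamma_k(\eps)$.
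\end{proof}

Two further examples explain the form of Theorem~\ref{thm:matroid}.

\paragraph{The extra budget cannot be traded for a constant factor in the error.}
Take a triangle in which one edge has weight $0$ and the other two weights $w_e,w_f$ are independent and uniform on $\{0,t\}$. Deleting $e$ or $f$ according to the sign of $w_e-w_f$ plus Laplace noise of scale $1/\eps$ is $\eps$-differentially private. This rule errs only if $w_e\ne w_f$, and then with probability $\frac12\ee^{-\eps t}$. Under $\Geo(\eps)$, each of the $t+1$ outcomes $y_e=y_f\in\{0,\dots,t\}$ has probability $\tanh^2(\eps/2)\,\ee^{-\eps t}$ on both inputs $(0,t)$ and $(t,0)$. Any post-processing therefore has an expected error at least $(t+1)\tanh^2(\eps/2)$ times as large, and this ratio is unbounded in $t$.

\paragraph{Independence cannot be dropped.}
Take a cycle of length $m$, and let $w$ be all zeros or all ones with equal probability. Give one edge $e$ the cost $w_e$, another the cost $\frac12$, and the rest the cost $-1$. The task is then to guess which input occurred. Adding Laplace noise to $\sum_ew_e$ separates the two inputs by total variation distance $1-\ee^{-\eps m/2}$. By Pinsker's inequality, $\Geo(\eps')$ separates them by at most $\eps'\sqrt m/2$. It therefore needs $\eps'\ge(1-o(1))\sqrt m\,\eps$.

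\section{Rounding with Independent Signals}
\label{sec:realize}

Privacy plays no role in this section. In Section~\ref{sec:rank} we realize the piecewise linear profile for matroids, which completes the proof of Theorem~\ref{thm:matroid}. In Section~\ref{sec:iso} we realize a different profile for arbitrary families, for use in Section~\ref{sec:general}.

\subsection{Matroids via a Rank Inequality}
\label{sec:rank}

\begin{lemma}[Rank inequality]\label{lem:rank}
Let $x$ lie in the base polytope of a matroid on $E$. Let $S$ contain each $e\in E$ independently with probability $a_e$. With $\Psi$ as in \eqref{eq:psi},
\[
 \E\rk(S)\ \ge\ \sum_e\Psi(x_e,a_e).
\]
\end{lemma}
\begin{proof}
Let $F(a)=\E\rk(S)$. This is a multilinear polynomial with partial derivatives $s_e=\Pr[e\notin\cl(S\setminus\{e\})]$. By compactness, we may assume that $a$ minimizes $F(a)-\sum_e\Psi(x_e,a_e)$ over $[0,1]^E$.

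For every base $T$ and every set $S$,
\begin{align*}
 \rk(S)&\ge|S\cap T|+|\{e\in S\setminus T: e\notin\cl(S\setminus\{e\})\}|,\\
 \rk(S)&\ge|S\cap T|+|\{e\in T\setminus S: e\in\cl(S\setminus\{e\})\}|.
\end{align*}
The first inequality holds because the extra elements lie on no circuit of $S$, so adding them to $S\cap T$ keeps it independent. The right side of the second is $|T\cap\cl(S)|$, the size of an independent subset of $\cl(S)$. Let $T$ be a random base with marginals $x$, independent of $S$. The event $e\in\cl(S\setminus\{e\})$ is independent of the event $e\in S$. Taking expectations and averaging the two inequalities, we obtain
\begin{equation}\label{eq:exchange}
 F(a)\ge\sum_e\Big(a_ex_e+\tfrac12a_e(1-x_e)s_e+\tfrac12x_e(1-a_e)(1-s_e)\Big).
\end{equation}

It remains to see that each summand is at least $\Psi(x_e,a_e)$. Fix $e$ and drop the subscript. If $a\in\{0,1\}$ or $x\in\{0,1\}$, then $\Psi(x,a)=ax$ and this is clear. Otherwise, minimality gives $s=\partial_a\Psi(x,a)=p_x(a)$. If $a\le x$, then $s=1-(1-x)a/x$, and
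\[
 a(1-x)s+x(1-a)(1-s)=a(1-x)\Big(2-\frac ax\Big)=2\big(\Psi(x,a)-ax\big).
\]
If $a\ge x$, then $s=x(1-a)/(1-x)$, and
\[
 a(1-x)s+x(1-a)(1-s)=x(1-a)\Big(2-\frac{1-a}{1-x}\Big)=2\big(\Psi(x,a)-ax\big).
\]
In both cases the summand in \eqref{eq:exchange} equals $\Psi(x,a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear-real}]
Let $S_t=\{e:X_e\le t\}$. The greedy algorithm finds a minimum base that has exactly $\rk(S_t)$ elements in $S_t$, for every $t$. Hence
\[
 \E\opt(X)=\int_\R\big(\rk(E)\,\one[t\ge0]-\E\rk(S_t)\big)\,dt.
\]
We have $\rk(E)=\sum_ex_e$, and Lemma~\ref{lem:rank} gives $\E\rk(S_t)\ge\sum_e\Psi(x_e,\Pr[X_e\le t])$. By \eqref{eq:layer}, the integral is at most $\sum_eI(x_e,X_e)$.
\end{proof}

\subsection{General Families via Isoperimetry}
\label{sec:iso}

Let $\nu$ be the Laplace distribution with density $\frac12\ee^{-|s|}$, let $N(s)=\nu((s,\infty))$, and let $\sigma(s)=1/(1+\ee^{-s})$. The \emph{logistic profile with slope $\beta$} is given by $p_0=0$, $p_1=1$ and
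\[
 p_x(N(s))=\sigma(b_x+\beta s)\qquad(0<x<1),
\]
where $b_x$ is determined by $\int\sigma(b_x+\beta s)\,d\nu(s)=x$. It has the required symmetry because $b_{1-x}=-b_x$.

\begin{lemma}\label{lem:logistic-real}
If $k(\F)\le k$, then the logistic profile with slope $\beta=1/(5\sqrt k)$ is realizable for $\F$.
\end{lemma}

The proof needs two tools. The first is the functional form of the theorem that every power of $\nu$ has Cheeger constant at least $1/(2\sqrt6)$.

\begin{fact}[Bobkov and Houdré \cite{BH97}]\label{fact:bh}
Let $\lambda$ have any finite number of independent coordinates with law $\nu$. For every Lipschitz function $B$,
\[
 \E|B(\lambda)-\operatorname{median}B(\lambda)|\le2\sqrt6\,\E\|\nabla B(\lambda)\|_2.
\]
In particular, the right side bounds $\Var B(\lambda)$ if $B$ takes values in $[0,1]$.
\end{fact}

The second is a smooth version of the function $f(z)=\max_{T\in\F}z(T)$.

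\begin{lemma}\label{lem:smooth}
For every $\eta>0$ there is a smooth convex function $f_\eta$ with $|f_\eta-f|\le\eta$ and $0\le\partial_ef_\eta\le1$ such that:
\begin{enumerate}
\item[(i)] $\nabla^2f_\eta(z)=\sum_d\gamma_d(z)\,dd^{\mathsf T}$ with $\gamma_d(z)\ge0$, where the sum has one term $d=\one_T-\one_{T'}$ for each adjacent pair $\{T,T'\}$;
\item[(ii)] for all $e$ and $z_{-e}$, the values of $z_e$ for which $0<\partial_ef_\eta(z)<1$ lie in an interval of length $2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convolve $f$ with a smooth probability density supported in the $\ell_1$ ball of radius $\eta$. The first claims hold because $f$ is convex with partial derivatives in $[0,1]$.

The gradient of $f$ equals $\one_T$ inside the normal cone of $P$ at $\one_T$, and these cones tile $\R^E$. The cones of $T$ and $T'$ share a facet exactly when $T$ and $T'$ are adjacent. That facet is orthogonal to $d=\one_T-\one_{T'}$, and crossing it in direction $d$ increases the gradient by $d$. By the divergence theorem, the distributional Hessian of $f$ is the sum over these facets of $dd^{\mathsf T}/\|d\|_2$ times surface measure. Convolving gives (i).

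Claim (ii) is trivial if $e$ is in all solutions or in none. Otherwise $f(z)=\max\{f_0(z_{-e}),\,z_e+f_1(z_{-e})\}$, where $f_0$ and $f_1$ have partial derivatives in $[0,1]$. Almost everywhere, $\partial_ef$ is the indicator that $z_e+f_1-f_0$ is positive. This expression is $1$-Lipschitz in $\ell_1$, so $\partial_ef_\eta\in\{0,1\}$ wherever its absolute value exceeds $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logistic-real}]
Fix $x\in P$. If $x_e\in\{0,1\}$, restrict $P$ to the face on which this coordinate equals $x_e$. This can only increase $\opt$, and edges of the face are edges of $P$. The element $e$ then contributes $x_e\E X_e$ to both sides of the desired inequality and can be removed. If no element remains we are done, so assume $x\in(0,1)^E$.

Let $\lambda$ have independent coordinates $\lambda_e$ with law $\nu$. Write $b_e=b_{x_e}$ and $\psi_e(s)=\sigma(b_e+\beta s)$. For a tuple $g$ of functions $g_e:\R\to\R$, write $g(\lambda)=(g_e(\lambda_e))_{e\in E}$. It suffices to prove that
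\begin{equation}\label{eq:goal}
 \E f(g(\lambda))\ \ge\ \sum_e\E[g_e(\lambda_e)\,\psi_e(\lambda_e)]
\end{equation}
for all integrable $g_e$, since realizability is the case $g_e(s)=-Q_{X_e}(N(s))$. Both sides are continuous in $L^1(\nu)$, so it is enough to treat bounded $g_e$.

\emph{Step 1: a convex problem.}
Let $\Lambda_e(s,t)=\log(1-\psi_e(s)+\psi_e(s)\ee^{-t})$. Then $\Lambda_e(s,0)=0$ and $\partial_t\Lambda_e(s,t)=-\sigma(b_e+\beta s-t)$. In particular, $\Lambda_e$ is strictly convex and $1$-Lipschitz in $t$, and $\Lambda_e(s,t)\ge-t\psi_e(s)$. Define
\[
 J(g)=\E f(g(\lambda))+\sum_e\E\Lambda_e(\lambda_e,g_e(\lambda_e)).
\]
As $\delta\downarrow0$, the ratio $J(\delta g)/\delta$ tends to the left side of \eqref{eq:goal} minus the right side. So it suffices to show that $J\ge0$ on the set $\mathcal K$ of tuples with all $|g_e|\le1$.

Define $J_\eta$ in the same way with $f_\eta$ in place of $f$, so that $|J_\eta-J|\le\eta$. It is convex and continuous on $\mathcal K$, which is a closed, bounded and convex subset of $L^2(\nu)^E$. Hence it has a minimizer $g=g^\eta$. We will show that this minimizer is nearly constant when $\eta$ is small.

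\emph{Step 2: the optimality conditions.}
Let $\Phi_e(t)$ be the expectation of $f_\eta(g(\lambda))$ with the coordinate $g_e(\lambda_e)$ replaced by $t$. It is smooth and convex. By independence, the part of $J_\eta$ that depends on $g_e$ is $\E[\Phi_e(g_e(\lambda_e))+\Lambda_e(\lambda_e,g_e(\lambda_e))]$. After a change on a null set, $g_e(s)$ is therefore the unique minimizer of $\Phi_e(t)+\Lambda_e(s,t)$ over $t\in[-1,1]$, for every $s$. It is continuous in $s$ by uniqueness, and nondecreasing because $\partial_t\Lambda_e$ decreases in $s$.

Put $\mu_e(s)=\Phi_e'(g_e(s))$. On the open interval $O_e=\{s:|g_e(s)|<1\}$, which may be empty, we have
\begin{equation}\label{eq:foc}
 \mu_e(s)=\sigma(b_e+\beta s-g_e(s)).
\end{equation}
By the implicit function theorem $g_e$ is smooth on $O_e$, and differentiating \eqref{eq:foc} gives $\Phi_e''(g_e)\,g_e'=(\beta-g_e')\,\mu_e(1-\mu_e)$. On either side of $O_e$ the function $g_e$ is constant. Thus $g_e$ is Lipschitz, and almost everywhere
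\begin{equation}\label{eq:slope}
 0\le g_e'\le\beta\qquad\text{and}\qquad \Phi_e''(g_e)\,g_e'\le\beta\,\mu_e(1-\mu_e).
\end{equation}

\emph{Step 3: the minimizer is nearly constant.}
In this step $g_e$, $g_e'$ and $\mu_e$ are evaluated at $\lambda_e$. Let
\[
 W=\sum_e\E[g_e'\,\mu_e(1-\mu_e)]<\infty\qquad\text{and}\qquad B_e(\lambda)=(\partial_ef_\eta)(g(\lambda)).
\]
The function $B_e$ is Lipschitz, takes values in $[0,1]$, and satisfies $\E[B_e\mid\lambda_e]=\mu_e$. For each $d$ in Lemma~\ref{lem:smooth}(i), let $v_d=(g_e'd_e)_{e\in E}$. This vector has at most $k$ nonzero coordinates. By the chain rule, $\nabla B_e=\sum_d\gamma_d\,d_e\,v_d$ almost everywhere, and so
\[
 \sum_eg_e'\,\|\nabla B_e\|_2\le\sum_d\gamma_d\|v_d\|_1\|v_d\|_2\le\sqrt k\sum_d\gamma_d\|v_d\|_2^2=\sqrt k\sum_e(g_e')^2\,(\partial_e^2f_\eta)(g(\lambda)).
\]
The conditional expectation of $(\partial_e^2f_\eta)(g(\lambda))$ given $\lambda_e$ is $\Phi_e''(g_e)$. With \eqref{eq:slope}, we get
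\begin{equation}\label{eq:grad}
 \sum_e\E\big[g_e'\,\|\nabla B_e\|_2\big]\le\beta\sqrt k\,W=W/5.
\end{equation}
Next, Fact~\ref{fact:bh} applied to the coordinates other than $e$ gives
\[
 \mu_e(1-\mu_e)=\Var(B_e\mid\lambda_e)+\E[B_e(1-B_e)\mid\lambda_e]\le\E\big[2\sqrt6\,\|\nabla B_e\|_2+B_e(1-B_e)\,\big|\,\lambda_e\big].
\]
Multiply by $g_e'$, take expectations, sum over $e$ and use \eqref{eq:grad}:
\[
 W\le\frac{2\sqrt6}5\,W+\sum_e\E[g_e'\,B_e(1-B_e)].
\]
To bound a term of the last sum, fix $\lambda_{-e}$ and substitute $t=g_e(\lambda_e)$. The density of $\nu$ is at most $\frac12$. The product $B_e(1-B_e)$ is at most $\frac14$, and by Lemma~\ref{lem:smooth}(ii) it vanishes for $t$ outside an interval of length $2\eta$. Each term is thus at most $\eta/4$. Since $2\sqrt6<5$, we conclude that $W=O(m\eta)$.

\emph{Step 4: the limit.}
Fix $R>0$. By \eqref{eq:foc}, on $O_e\cap[-R,R]$ both $\mu_e(1-\mu_e)$ and the density of $\nu$ are bounded below by positive constants that do not depend on $\eta$. Step 3 therefore gives $g^\eta_e(R)-g^\eta_e(-R)\to0$ as $\eta\to0$. Choose a sequence $\eta\to0$ along which each $g_e^\eta(0)$ converges, say to $z_e$. Then $g^\eta_e\to z_e$ pointwise. Since $\inf_{\mathcal K}J\ge J(g^\eta)-2\eta$, dominated convergence yields
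\[
 \inf_{\mathcal K}J\ \ge\ f(z)+\sum_e\E\Lambda_e(\lambda_e,z_e)\ \ge\ f(z)-\sum_ez_ex_e\ \ge\ 0,
\]
where the last inequality holds because $x\in P$.
\end{proof}

\section{The Budget for an Arbitrary Family}
\label{sec:general}

Let $C(\F)$ be the infimum of all $C$ such that $\Geo(C\eps)$ is $\eps$-dominant for $\F$ for every $\eps>0$. In this section we determine $C(\F)$ up to an absolute constant.

\begin{theorem}\label{thm:general}
For every family $\F$,
\[
 \sqrt{k(\F)}\ \le\ C(\F)\ \le\ 20\sqrt{k(\F)}.
\]
If all sets in $\F$ have the same size, then $C(\F)\ge2$, with equality if and only if $\F$ is the family of bases of a matroid.
\end{theorem}

The only missing ingredient is the steepness of the logistic profile.

\begin{lemma}\label{lem:logistic-steep}
Let $0<\beta\le1/5$ and $C=4/\beta$. The logistic profile with slope $\beta$ is $(\eps,C\eps)$-steep for every $\eps>0$.
\end{lemma}
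\begin{proof}
Let $\rho=\ee^\eps$, $q=\rho^{-C}$, $a=a_j$, $x=\phi(0)$ and $u=\phi(j-1)$. As before, we may assume $0<x<1$. Write $\odds(z)=z/(1-z)$, which is increasing on $(-\infty,1)$. We show that
\[
 \odds(M_j)\ \le\ a^{-\beta}\odds(x)\ \le\ \odds\big(\Psi(x,a)/a\big).
\]

The test property gives $\odds(u)\le\rho^{2(j-1)}\odds(x)$. The bounds \eqref{eq:M} hold for every $q$, and here they give $M_j<1$ and
\[
 \odds(M_j)\le\odds(u)\,\rho^2\,\frac{1-\rho^{-(C+1)}}{1-\rho^{-(C-1)}}\le\odds(x)\,\rho^{2j}\,\frac{C+1}{C-1},
\]
using the concavity of $t\mapsto1-\rho^{-t}$. Also $1/a=\rho^{C(j-1)}(1+\rho^C)\ge2\rho^{Cj/2}$, so $a^{-\beta}\ge2^{4/C}\rho^{2j}$. The first inequality follows, since $\frac{C+1}{C-1}\le\ee^{2/(C-1)}\le2^{4/C}$ for $C\ge20$.

For the second, Jensen's inequality for the concave function $t\mapsto t/(1+t)$ shows that any random variable $Y$ satisfies
\[
 1/\E\ee^{-Y}\ \le\ \odds(\E\sigma(Y))\ \le\ \E\ee^Y.
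\]
Hence $\odds(x)\le\ee^{b_x}/(1-\beta^2)$. As $a<\frac12$, we can write $a=N(s)=\frac12\ee^{-s}$ with $s>0$. Conditioned on exceeding $s$, a sample from $\nu$ is distributed as $s+Z$ with $Z$ standard exponential. So $\Psi(x,a)/a=\E\sigma(b_x+\beta s+\beta Z)$, and
\[
 \odds\big(\Psi(x,a)/a\big)\ge(1+\beta)\,\ee^{b_x+\beta s}\ge(1+\beta)(1-\beta^2)\,(2a)^{-\beta}\odds(x).
\]
Finally, $(1+\beta)(1-\beta^2)\ge2^\beta$ on $[0,1/5]$. Indeed, the logarithm of the ratio of the two sides is concave, vanishes at $0$, and is positive at $1/5$, where $1.152>2^{1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k=k(\F)$ and $\beta=1/(5\sqrt k)$. By Lemmas~\ref{lem:logistic-real} and~\ref{lem:logistic-steep}, the logistic profile with slope $\beta$ is realizable and $(\eps,20\sqrt k\,\eps)$-steep. Lemma~\ref{lem:reduction} gives the upper bound. Theorem~\ref{thm:lower}(c) and the Cauchy--Schwarz inequality give $C(\F)\ge k/\E|U_k|\ge\sqrt k$. The last step is strict for $k\ge2$, since $|U_k|$ is then not constant.

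If all sets have the same size, then $k$ is even. For $k=2$ the family is a matroid by Fact~\ref{fact:ggms}, and $C(\F)=2$ by Theorem~\ref{thm:matroid} and $\E|U_2|=1$. For $k\ge4$ it is not a matroid, and $C(\F)>\sqrt k\ge2$.
\end{proof}

The proof of Corollary~\ref{cor:real} used nothing about $\F$ except dominance for all $\eps$. The corollary therefore holds for every family, with Laplace noise of scale $1/(20\sqrt{k(\F)}\,\eps)$.

\begin{thebibliography}{GGMS87}
\small
\bibitem[AFH+12]{AFH12} S.~Alaei, H.~Fu, N.~Haghpanah, J.~Hartline and A.~Malekian. Bayesian optimal auctions via multi- to single-agent reduction. \emph{EC}, 2012. arXiv:1203.5099.

\bibitem[BH97]{BH97} S.~G.~Bobkov and C.~Houdré. Isoperimetric constants for product probability measures. \emph{Annals of Probability} 25(1):184--205, 1997.

\bibitem[Bor91]{Bor91} K.~C.~Border. Implementation of reduced form auctions: a geometric approach. \emph{Econometrica} 59(4):1175--1187, 1991.

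\bibitem[BN14]{BN14} H.~Brenner and K.~Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{SIAM Journal on Computing} 43(5):1513--1540, 2014.

\bibitem[BK96]{BK96} J.~Bulow and P.~Klemperer. Auctions versus negotiations. \emph{American Economic Review} 86(1):180--194, 1996.

\bibitem[CCPV11]{CCPV11} G.~Calinescu, C.~Chekuri, M.~Pál and J.~Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing} 40(6):1740--1766, 2011.

\bibitem[FMM21]{FMM21} N.~Fernandes, A.~McIver and C.~Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. \emph{LICS}, 2021.

\bibitem[GGMS87]{GGMS87} I.~M.~Gelfand, R.~M.~Goresky, R.~D.~MacPherson and V.~V.~Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Advances in Mathematics} 63(3):301--316, 1987.

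\bibitem[GRS12]{GRS12} A.~Ghosh, T.~Roughgarden and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing} 41(6):1673--1693, 2012. Preliminary version in \emph{STOC}, 2009.

\bibitem[GNR15]{GNR15} P.~Gopalan, N.~Nisan and T.~Roughgarden. Public projects, Boolean functions and the borders of Border's theorem. \emph{EC}, 2015. arXiv:1504.07687.

\bibitem[GS10]{GS10} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. \emph{PODS}, 2010.

\bibitem[HT24]{HT24} R.~Hladík and J.~Tětek. Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035, 2024.

\bibitem[Hoe51]{Hoe51} W.~Hoeffding. A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22(4):558--566, 1951.

\bibitem[IPR26]{IPR26} J.~Imola, R.~Pagh and L.~Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

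\bibitem[KOV15]{KOV15} P.~Kairouz, S.~Oh and P.~Viswanath. Secure multi-party differential privacy. \emph{NIPS}, 2015.

\bibitem[KHP15]{KHP15} F.~Koufogiannis, S.~Han and G.~J.~Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

\bibitem[PRWZ25]{PRWZ25} R.~Pagh, L.~Retschmeier, H.~Wu and H.~Zhang. Optimal bounds for private minimum spanning trees via input perturbation. \emph{PODS}, 2025.

\bibitem[Sea16]{Sea16} A.~Sealfon. Shortest paths and distances with differential privacy. \emph{PODS}, 2016. arXiv:1511.04631.

\bibitem[Yan11]{Yan11} Q.~Yan. Mechanism design via correlation gap. \emph{SODA}, 2011. arXiv:1008.1843.
\end{thebibliography}

\end{document}
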